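# THE SERIES METHOD WITH UNIMODAL TERMS AND A ONE-SERIES GENERATOR FOR THE KOLMOGOROV-SMIRNOV DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## SYNOPTIC ABSTRACT

Devroye (1981) showed that the alternating series method generates Kolmogorov-Smirnov random variates exactly, without evaluating the density. We give a shorter proof, based on a union bound and on the fact that the terms of Kolmogorov's series have a single peak. It needs no theta transformation, splitting point or gamma generator. In exact real arithmetic, the resulting algorithm uses on average four uniform variates and at most ten series terms, although the number of terms has infinite variance. Devroye's general results on correctness, halting and expected cost are proved as well.

*Key Words and Phrases:* random variate generation; Kolmogorov-Smirnov distribution; rejection method; alternating series; unimodal sequence.

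## 1. INTRODUCTION

Suppose that a random variate is wanted from a density given by a convergent series

$$f(x)=h(x)\,\bigl(a_0(x)-a_1(x)+a_2(x)-\cdots\bigr),\qquad a_0\equiv1,\quad a_n\ge0, \tag{1}$$

where $h\ge0$ has finite integral $H$ and the density $h/H$ can be sampled. We assume exact real arithmetic and a source of independent uniform variates. Devroye (1981) proposed the following procedure, in which we have replaced his $U$ by $1-U$.

**Algorithm S1.**

1.1 Draw $X$ from $h/H$ and, independently, $U$ uniform on $(0,1)$. Put $n=0$, $S=1$.

1.2 Increase $n$ by one and subtract $a_n(X)$ from $S$. If $U\le S$, return $X$.

1.3 Increase $n$ by one and add $a_n(X)$ to $S$. If $U>S$, restart at 1.1. Otherwise continue at 1.2.

Write $N_i$ for the total number of executions of step 1.$i$. The main result of Devroye (1981), which is not stated there as a numbered theorem, has two parts.

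**(A)** If $a_n(x)\downarrow0$ for every $x$, then S1 halts with probability one, its output has density $f$, and

$$E(N_2)=\sum_{i=1}^\infty i\int h\,(a_{2i-2}-a_{2i})\,dx. \tag{2}$$

**(B)** The method yields an exact generator for the Kolmogorov-Smirnov limit distribution.

Most of the work lies in (B), because the terms of Kolmogorov's density series do not decrease when $x$ is small. Devroye obtains a second series from Jacobi's theta transformation and proves that the two series have decreasing terms on overlapping intervals. He then mixes two generators with a precomputed weight. One of them requires truncated gamma variates.

The same construction appears in Devroye (1986, Section IV.5). Devroye (2009) and Herrmann and Zucca (2019) splice two series in this way for related laws. The Kolmogorov generator of Onorati and Liseo (2022) also uses both series, truncated at machine precision.

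We show that S1, unchanged, is already correct for Kolmogorov's series on all of $(0,\infty)$. In Section 2 we prove that S1 works whenever $f\le h$ and the terms are unimodal in $n$, and we recover (A). In Section 3 we check these two conditions for Kolmogorov's series, which proves (B). No proof depends on the remarks.

The closest earlier argument known to us is that of Windle, Polson and Scott (2014, Section 4.1). For Pólya-Gamma laws, they prove unimodality of the terms by the ratio argument used below, and they postpone the tests until the terms decrease. Their dominating function is checked only numerically. Lee and Lee (2020) postpone the tests similarly. The cost analysis by tail sums and Wald's equation follows Devroye (1986, Section IV.5), and the union bound is classical for tail probabilities. What we add is that the union bound also dominates the *density* by its first term, and that this bound and unimodality make every test in S1 valid.

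## 2. ANALYSIS OF ALGORITHM S1

Call a sequence *unimodal* if $a_0\le\cdots\le a_m\ge a_{m+1}\ge\cdots$ for some $m\ge0$. Put $S_n=a_0-a_1+\cdots+(-1)^na_n$ and $S_{-1}=0$.

**Lemma 1.** *Let $(a_n)$ be unimodal with $a_0=1$, and let $S_n\to s\in[0,1]$. Then $S_n\le s$ for all odd $n$, and $S_n\ge s$ for all even $n$.*

**Proof.** The sequence $S_{-1},S_1,S_3,\ldots$ has increments $a_{2k}-a_{2k+1}$, which are nonpositive for $2k<m$ and nonnegative afterwards. It therefore falls from $0$ and then rises to $s$, so it never exceeds $\max(0,s)=s$. Likewise $S_0,S_2,\ldots$, with increments $a_{2k+2}-a_{2k+1}$, rises from $1$ and then falls to $s$. It is never below $\min(1,s)=s$. ∎

**Theorem 1.** *Let the density $f$ have the form (1). Assume that $f\le h$ and that $(a_n(x))_{n\ge0}$ is unimodal for every $x$. Then:*

*(i) S1 halts with probability one, its output has density $f$, and $E(N_1)=H$.*

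*(ii) With the value $+\infty$ allowed,*

$$E(N_2)\le\sum_{k=0}^\infty\int h\,\min(1,a_{2k})\,dx, \tag{3}$$

*and equality holds if $a_n(x)\downarrow0$ for every $x$.*

**Proof.** Call the processing of one pair $(X,U)$ a *trial*, and let $s=f(X)/h(X)$. By Lemma 1, step 1.2 can accept only if $U\le s$, and step 1.3 can reject only if $U>s$. Since $S_n\to s$, a decision is reached whenever $U\ne s$, hence almost surely. Thus for every Borel set $B$,

$$P(\text{the trial accepts and }X\in B)=\frac1H\int_Bf\,dx .$$

The trials are independent, so the $r$-th one is performed with probability $(1-1/H)^{r-1}$, independently of its own pair. These probabilities add up to $H$, and summing over $r$ gives (i). The same summation gives $E(N_2)=H\,E(M)$, where $M$ counts the executions of step 1.2 in one trial.

Now $M>k$ exactly when $U$ lies in all the intervals $(S_{2i-1},S_{2i}]$, $0\le i\le k$. The last of these has length $a_{2k}(X)$, so

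$$P(M>k\mid X)\le\min(1,a_{2k}(X)).$$

For decreasing terms the intervals are nested in $(0,1]$, and equality holds. Taking expectations and summing over $k\ge0$ gives (ii). ∎

**Proof of (A).** Decreasing terms are unimodal, and they give $f/h=1-(a_1-a_2)-(a_3-a_4)-\cdots\le1$. So Theorem 1 applies, with equality in (3). To obtain (2), insert $\min(1,a_{2k})=a_{2k}=\sum_{i>k}(a_{2i-2}-a_{2i})$ and interchange the nonnegative sums. ∎

**Remark 1.** Apart from $f\le h$, the proof of (i) uses only that $U$ is compared with lower and upper bounds converging to $f/h$. It therefore also proves the correctness of Devroye's general series method S0, which takes any such bounds as given, and of its exponential special case S2.

## 3. THE KOLMOGOROV-SMIRNOV DISTRIBUTION

Let $G_n$ be the empirical distribution function of $n$ independent observations from a continuous distribution function $G$. Put

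$$K_n^+=\sqrt n\,\sup(G_n-G),\qquad K_n^-=\sqrt n\,\sup(G-G_n),\qquad K_n=\max(K_n^+,K_n^-).$$

These statistics converge in distribution (Kolmogorov (1933), Smirnov (1939); see Feller (1948)). For $x>0$,

$$P(K_n^\pm\le x)\to1-e^{-2x^2},\qquad P(K_n\le x)\to F(x)=1+2\sum_{j=1}^\infty(-1)^je^{-2j^2x^2}. \tag{4}$$

The law to be generated is $F$. Its differentiated series converges uniformly on compact subsets of $(0,\infty)$. Hence the density $f=F'$ is continuous and has the form (1), with

$$h(x)=8xe^{-2x^2},\qquad a_{j-1}(x)=j^2q^{\,j^2-1}\quad(j\ge1),\qquad q=e^{-2x^2}. \tag{5}$$

Observe that $h$ is the sum of the two one-sided limit densities in (4). In particular, $H=2$.

**Lemma 2.** *For every $x>0$, the terms in (5) are unimodal and $f(x)\le h(x)$.*

**Proof.** The ratio $a_j/a_{j-1}=(1+1/j)^2q^{2j+1}$ decreases to $0$ as $j$ increases, which gives unimodality. Next, $K_n$ equals $K_n^+$ or $K_n^-$, so for $0<u<v$,

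$$P(u<K_n\le v)\le P(u<K_n^+\le v)+P(u<K_n^-\le v).$$

Letting $n\to\infty$ gives $\int_u^vf\le\int_u^vh$. By continuity, $f\le h$. ∎

If $Q$ is uniform on $(0,1)$, then $X=\sqrt{-\tfrac12\log Q}$ has density $h/2$, and $q=Q$. So S1 applied to (5) reads as follows.

**Algorithm S1K.**

1.1K Draw independent uniform $(0,1)$ variates $Q$ and $U$. Put $j=1$, $S=1$.

1.2K Increase $j$ by one and subtract $j^2Q^{j^2-1}$ from $S$. If $U\le S$, return $\sqrt{-\tfrac12\log Q}$.

1.3K Increase $j$ by one and add $j^2Q^{j^2-1}$ to $S$. If $U>S$, restart at 1.1K. Otherwise continue at 1.2K.

This is Devroye's routine for the tail $x>c$, which he justified for $c>\sqrt{1/3}$, run with $c=0$.

**Theorem 2.** *Algorithm S1K halts with probability one, and its output has distribution function $F$. Moreover, $E(N_1)=2$ and $E(N_3)\le E(N_2)\le5$.*

**Proof.** By Lemma 2, Theorem 1 applies. Since $N_3\le N_2$, only the bound on $E(N_2)$ remains. With $y=2x^2$,

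$$\int_0^\infty h\min(1,a_{j-1})\,dx\le2\int_0^\infty\min(1,j^2e^{-j^2y})\,dy=2\varphi(j),\qquad \varphi(t)=\frac{1+2\log t}{t^2}.$$

Since $\varphi$ decreases on $[1,\infty)$, (3) gives

$$E(N_2)\le2\sum_{j\text{ odd}}\varphi(j)\le2+\int_1^\infty\varphi(t)\,dt=5.\qquad∎$$

This completes the proof of (B).

**Remark 2.** The bounds $0\le f\le h$ can also be proved from the series alone, without the limit theorems (4). We use the familiar link between theta series and sums of exponential variables (see Biane, Pitman and Yor (2001)). Let $Z_m$ be a sum of independent exponential variables with rates $j^2-1$, $2\le j\le m$. Expanding its Laplace transform in partial fractions gives

$$P(Z_m>y)=\sum_{j=2}^m e^{-(j^2-1)y}\prod_{\substack{2\le i\le m\\ i\ne j}}\frac{i^2-1}{i^2-j^2}
=\sum_{j=2}^m(-1)^jj^2e^{-(j^2-1)y}\,\frac{(m-1)!\,(m+1)!}{(m-j)!\,(m+j)!}.$$

The last fraction lies in $(0,1]$ and tends to $1$ as $m\to\infty$. By dominated convergence, $P(Z_m>2x^2)\to1-f(x)/h(x)$, so this limit lies in $[0,1]$.

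**Remark 3.** Theorem 1 also covers Devroye's original mixture, for every splitting point $0<c<\pi/2$. That generator samples $f$ conditioned on $(0,c)$ with probability $F(c)$, and $f$ conditioned on $(c,\infty)$ otherwise. Lemma 2 handles the second piece, with proposal $\sqrt{c^2-\frac12\log Q}$.

The first piece is defined through Jacobi's identity (Whittaker and Watson (1963)). With $t=\pi^2/(4x^2)$, this identity and its derivative are

$$F(x)=\frac{\sqrt{2\pi}}{x}\sum_{j=1,3,\ldots}e^{-j^2t/2},\qquad f(x)=\frac{\sqrt{2\pi}}{x^2}\sum_{j=1,3,\ldots}\bigl(j^2t\,e^{-j^2t/2}-e^{-j^2t/2}\bigr).$$

On $(0,c)$ we have $t>\tau=\pi^2/(4c^2)>1$. The terms of the alternating series then decrease, because $j^2t\ge1$ and, by $e^z\ge2z$,

$$e^{2(j+1)t}\ge4(j+1)^2t^2\ge(j+2)^2t.$$

Under the proposal given by the first term, $t$ has density proportional to $\sqrt t\,e^{-t/2}$ on $(\tau,\infty)$. Since $\sqrt{t/\tau}\le e^{(t/\tau-1)/2}$, it can be drawn by rejection from a shifted exponential density of rate $(1-1/\tau)/2$, as in Dagpunar (1978).

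**Remark 4.** We do not claim that S1K is faster than the mixture, and we have not studied its rounding errors. The proof of Lemma 1 shows that no decision is made while the terms are increasing. A small proposal $X$ therefore needs at least a constant times $1/X$ terms. Since $E(X^{-2})=\infty$ under $h/2$, the count $N_2$ has infinite variance. The second series is useful for avoiding these occasional long trials, but it is not needed for exactness or for finite expected cost.

## REFERENCES

Biane, P., Pitman, J. and Yor, M. (2001). Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions. *Bulletin of the American Mathematical Society*, 38, 435-465.

Dagpunar, J.S. (1978). Sampling of variates from a truncated gamma distribution. *Journal of Statistical Computation and Simulation*, 8, 59-64.

Devroye, L. (1981). The series method for random variate generation and its application to the Kolmogorov-Smirnov distribution. *American Journal of Mathematical and Management Sciences*, 1, 359-379.

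Devroye, L. (1986). *Non-Uniform Random Variate Generation*. Springer-Verlag, New York.

Devroye, L. (2009). On exact simulation algorithms for some distributions related to Jacobi theta functions. *Statistics and Probability Letters*, 79, 2251-2259.

Feller, W. (1948). On the Kolmogorov-Smirnov limit theorems for empirical distributions. *Annals of Mathematical Statistics*, 19, 177-189.

Herrmann, S. and Zucca, C. (2019). Exact simulation of first exit times for one-dimensional diffusion processes. arXiv:1905.04883.

Kolmogorov, A.N. (1933). Sulla determinazione empirica di una legge di distribuzione. *Giornale dell'Istituto Italiano degli Attuari*, 4, 83-91.

Lee, J.M. and Lee, T. (2020). Exact simulation of the first passage time of Brownian motion to a symmetric linear boundary. Technical note, arXiv:2007.05986.

Onorati, P. and Liseo, B. (2022). A random number generator for the Kolmogorov distribution. arXiv:2208.13598.

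Smirnov, N.V. (1939). On the estimation of the discrepancy between empirical curves of distribution for two independent samples. *Bulletin Mathématique de l'Université de Moscou*, 2(2).

Whittaker, E.T. and Watson, G.N. (1963). *A Course of Modern Analysis*. Cambridge University Press, Cambridge.

Windle, J., Polson, N.G. and Scott, J.G. (2014). Sampling Pólya-Gamma random variates: alternate and approximate techniques. arXiv:1405.0506.
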